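# EXACT REPEATED QUANTILE ESTIMATORS IN NEAR-QUADRATIC SMOOTHED TIME IN EVERY FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *repeated median* (Siegel 1982) fits a hyperplane with $d$ parameters to $n$ observations by taking $d$ nested medians. It has a 50% breakdown point, but the best published algorithm for it takes $O(n^{d-1}\log n)$ time. We study this estimator together with the *repeated quantile*, in which each median is replaced by an order statistic. For every fixed $d$ we present the following results: (1) an algorithm that computes a repeated quantile exactly in $n^2\log^{O(1)}n$ smoothed time, and (2) for $d\ge3$, an algorithm that computes the repeated median itself exactly in $n^{d/2}\log^{O(1)}n$ time on centered normal data with no intercept. In (1) the design is arbitrary, subject to general position. The responses, the estimated linear functional, and the $d$ ranks are slightly perturbed at random, and the estimate is assumed to have polylogarithmic magnitude. The ranks may lie within $n/\log n$ of the median, so the breakdown point still tends to 50%. Both algorithms are randomized, and both time bounds hold with probability tending to one.

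## 1. Introduction

Consider $n$ observations $(x_i,y_i)$, with *carriers* $x_i\in\mathbb R^d$ and *responses* $y_i\in\mathbb R$, to which we wish to fit a hyperplane $y=\theta\cdot x$. (An intercept is obtained by setting one coordinate of every carrier to 1.) We assume throughout that any $d$ carriers are linearly independent. Any $d$ observations then determine a unique exact fit $\theta(i_1,\ldots,i_d)$, called an *elemental fit*. Given a vector $q\in\mathbb R^d$ and ranks $k_0,\ldots,k_{d-1}$, the *repeated quantile* (RQ) estimate of $q\cdot\theta$ is

$$\hat\theta\;=\;\underset{i_1}{k_0\text{-th}}\;\;\underset{i_2}{k_1\text{-th}}\;\cdots\;\underset{i_d}{k_{d-1}\text{-th}}\;\;q\cdot\theta(i_1,\ldots,i_d),$$

where the indices are distinct and "$k$-th" selects the $k$-th smallest element. If $q$ is a coordinate vector and every rank is a (low or high) median, then $\hat\theta$ is a coordinate of Siegel's *repeated median* (RM) estimator [11].

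The *breakdown point* of an estimator is the smallest fraction of the data whose replacement can make the estimate arbitrarily large (Donoho and Huber 1983). For the RM it tends to 50% in every fixed dimension. The same is true of any RQ whose ranks are $n/2+o(n)$ (Lemma 2.1). Taking $d$ linearly independent vectors $q$ yields an estimate of the whole hyperplane.

The price of this robustness is that the definition involves about $n^d$ elemental fits. Earlier work has reduced the cost as follows.

- For $d=2$, Mount and Netanyahu (1991) gave randomized $O(n\log^2n)$ algorithms, and noted that they apply to arbitrary ranks. One of them samples at both levels of the definition. They observed that it runs in $O(n\log n)$ time on realistic inputs, proved this under an independence assumption on the slopes, and proposed that their approach be used in higher dimensions.
- Also for $d=2$, Stein and Werman (1992) obtained a deterministic $O(n\log^2n)$ algorithm, and Matoušek, Mount, and Netanyahu (1998) reached $O(n\log n)$ expected time.
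- For general $d$, Mount and Netanyahu (1994) obtained $O(n^{d-1}\log n)$ expected time. We know of no published bound with a smaller exponent, even for random inputs.

Thus each additional parameter costs a factor of $n$. We show that this factor disappears when the input is slightly perturbed, in the sense of the smoothed analysis of Spielman and Teng (2004). Following Beier and Vöcking (2006), we measure the perturbation by a bound on densities. For an integer $\phi\ge2$, an input is *$\phi$-smooth* if the carriers are fixed, the quantities $y_1,\ldots,y_n,q,k_0,\ldots,k_{d-1}$ are mutually independent, and

(S1) each $y_i/\|x_i\|$ has a density bounded by $\phi$;

(S2) $q$ is normal, with arbitrary mean and covariance $\sigma^2I$, where $\sigma\ge1/\phi$;

(S3) each rank $k_j$ takes any given value with probability at most $\phi/n$.

The responses need not follow a linear model or be identically distributed, so any number of them may be outliers. We present the following results.

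- On $\phi$-smooth inputs with $|\hat\theta|<\phi$, the RQ can be computed *exactly* in time $n^2(\phi\log n/\delta)^{O(1)}$, except with probability $\delta+1/n$ (Theorem 4.4). For polylogarithmic $\phi$ and $1/\delta$ the exponent of $n$ is 2 in every dimension, which improves on $d-1$ for all $d\ge4$.
- For arbitrary data and independent ranks satisfying (S3), the RQ can be located among $G\le n^d$ fixed test values in time $G^2(\phi\log n/\delta)^{O(1)}$, with the same probability (Theorem 3.3).
- For $d\ge3$ and centered normal data with no intercept, Siegel's RM can be computed exactly in time $n^{d/2}\log^{O(1)}n$ with probability $1-o(1)$. Here neither the ranks nor $q$ are perturbed (Theorem 5.3).

Two restrictions should be kept in mind.

(1) The near-quadratic bound needs random ranks. We do not prove it for exact medians.

(2) The algorithms are Monte Carlo. The two exact algorithms return the exact estimate on *every* input, smooth or not, with probability at least $1-1/n$.

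Our sampling routine borrows from nested simulation. Broadie, Du, and Moallemi (2011) adapt the number of inner samples to the distance from a threshold. Giles and Haji-Ali (2019) combine this with multilevel sampling, for two levels and under a density assumption on that distance. Syed and Wang (2023) treat any fixed depth when the levels are joined by Lipschitz or smooth functions. These methods produce approximations. An exact answer requires more, since by Lemma 2.3 no choice of central ranks makes exact selection easy for general arrays. The main new ingredient is a separation property of elemental fits (Lemma 4.2).

The paper is organized as follows. Section 2 describes the approach and some basic facts. Section 3 shows how to compare an estimate with a test value. Section 4 gives the near-quadratic algorithm, and Section 5 treats exact medians for normal data. Section 6 contains a discussion.

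## 2. General Approach and Basic Facts

We regard $d\ge2$ as fixed and $n$ as sufficiently large. Hidden constants and exponents may depend on $d$, and logarithms are to base 2. Arithmetic operations, comparisons, and the choice of a random index take unit time. An elemental fit therefore costs $O(1)$.

We view the definition of $\hat\theta$ as a tree. A *node* of *depth* $j$ and *height* $d-j$ is a sequence $v=(i_1,\ldots,i_j)$ of distinct indices. If $j<d$, its $n-j$ *children* are obtained by appending one more index. The *value* of a leaf is $T(v)=q\cdot\theta(v)$. The value $T(v)$ of an internal node of depth $j$ is the $k_j$-th smallest of its children's values, where $1\le k_j\le n-j$. The root $\varnothing$ has value $\hat\theta$.

Like the planar algorithms of [9], our algorithm first contracts an interval containing $\hat\theta$ and then enumerates what remains inside. We stop contracting when the interval has length $1/n$. Two things must then be shown. First, sampling decides on which side of a test value a node lies, at near-quadratic total cost. Second, a node whose value lies in the final interval has few children whose values lie there too.

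### 2.1. Stability

**Lemma 2.1:** (a) Suppose that fewer than $\min_j\min(k_j,\,n-j+1-k_j)$ observations are replaced. Then $\hat\theta$ remains between the smallest and largest leaf values of the original data.

(b) Suppose that the observations are i.i.d. and independent of $q$, and that all ranks lie in $[0.4n,0.6n]$. Then for $R>0$,
$$\Pr(|\hat\theta|\ge R)\le3^d\,\Pr(|q\cdot\theta(1,\ldots,d)|\ge R).$$

**Proof:** (a) We use induction on height over the nodes that contain no replaced index. Fewer than $\min(k_j,n-j+1-k_j)$ children of such a node lie outside the stated range, so the $k_j$-th smallest lies inside it.

(b) A node of value at least $R$ has at least $n/3$ children of value at least $R$, and similarly for values at most $-R$. Hence $|\hat\theta|\ge R$ implies that at least $(n/3)^d$ leaves have absolute value at least $R$. Now apply Markov's inequality. ■

Let $T^+(v)$ and $T^-(v)$ be the values obtained when every rank is increased or decreased by 1, respectively. Here the 0-th smallest of $s$ numbers is $-\infty$ and the $(s+1)$-st is $+\infty$. Values are nondecreasing in every rank. Let $\mathrm{width}(v)$ be the difference between $T^+(v)$ and $T^-(v)$ after both have been truncated to $[-2\phi,2\phi]$.

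**Lemma 2.2:** (a) If $i$ does not occur in $v$, then after any change of $y_i$ the new value of $v$ lies in the original interval $[T^-(v),T^+(v)]$.

(b) For fixed data and independent ranks satisfying (S3), every node $v\ne\varnothing$ has $\mathrm E[\mathrm{width}(v)]\le8d\phi^d/n$.

**Proof:** (a) This is trivial for a leaf. For an internal node it holds inductively for all children except $(v,i)$. That one child can displace an order statistic by at most one rank.

(b) A leaf has width 0, so let $v$ have height $r$, $1\le r\le d-1$. Its value depends only on the last $r$ ranks. Partition the box of these rank vectors into maximal segments in the direction $(1,\ldots,1)$. Each segment starts at a vector with a coordinate equal to 1, so there are at most $rn^{r-1}$ segments. Along a segment the widths are nonnegative, and their sum telescopes to at most $8\phi$. Each rank vector has probability at most $(\phi/n)^r$. The expectation is therefore at most $8r\phi^{r+1}/n$. ■

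### 2.2. Why Sampling Alone Is Not Enough

**Lemma 2.3:** There is an assignment of numbers to the leaves with the following property. Let $k_j<n-j$ for all $j$. Any algorithm that has access only to leaf values, and that finds $T(\varnothing)$ with probability at least $2/3$ on every assignment, reads at least $\frac13\prod_jk_j$ leaves of this assignment in expectation.

**Proof:** Describe a leaf by $(\pi_0,\ldots,\pi_{d-1})$, where its path takes the $\pi_j$-th child at depth $j$. Give it the value $\sum_j\pi_j(n+1)^j$. The children of a node of depth $j$ then have increasing values, spaced $(n+1)^j$ apart.

Take a leaf with $\pi_j\le k_j$ for all $j$, and raise its value by $(n+1)^d$. If its ancestor of depth $j+1$ rises by $(n+1)^{j+1}$, that node passes all of its siblings, and so the ancestor of depth $j$ rises by $(n+1)^j$. Thus the root rises by 1. To distinguish the two assignments, the algorithm must read this leaf with probability at least $1/3$. ■

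The assignment does not depend on the ranks. An exact algorithm must therefore exploit the geometry of elemental fits, even when the ranks are random.

## 3. Comparing a Node with a Test Value

In this section the leaf values may be arbitrary. Fix a test value $t$. Call a node *low* if its value is at most $t$, and *high* otherwise. For an internal node $v$ of depth $j$, let $p$ be the fraction of its children that are low, and put

$$\alpha=\frac{k_j-1/2}{n-j},\qquad m(v,t)=|p-\alpha|\ \ge\ \frac1{2n}.$$

Then $v$ is low if and only if $p>\alpha$. We call $m(v,t)$ the *margin* of $v$.

### 3.1. A Sampling Procedure

We estimate $p$ by sampling children. Children that are easy to classify are sampled often, and those that require more effort are pursued less often. The function Test receives a *budget* $b\le n^{3d}$, which is a power of 2, and returns *low*, *high*, or *unknown*. Let

$$\lambda=\lceil10d^2\log n\rceil,\qquad f(X,s)=\frac{\max(0,\sqrt X-\sqrt{2\lambda})^2}{s}.$$

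The quantity $f(X,s)$ is a lower confidence bound for a probability, given $X$ successes in $s$ trials.

```
function Test(v, t, b);
begin
    if v is a leaf then
        if T(v) ≤ t then return(low) else return(high);
    Low := 0;  High := 0;
    for l := 0 to log b do begin
        s := 0;  X := 0;  X' := 0;  charge := 0;
        while charge < λ·b² do begin
            (* One trial of order l *)
            Pick a child c of v uniformly at random;
            h := -1;
            repeat
                h := h + 1;  ans := Test(c, t, 2^h)
            until (ans ≠ unknown or h = l);
            s := s + 1;  charge := charge + 4^h;
            if (h = l and ans = low)  then X  := X + 1;
            if (h = l and ans = high) then X' := X' + 1
        end;
        Low := Low + f(X, s);  High := High + f(X', s)
    end;
    if Low > α then return(low);
    if High > 1 - α then return(high);
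    return(unknown)
end;
```

The budget that a node requires is measured by its *weight* $w(v,t)$, which is used only in the analysis. A leaf has weight 1. For an internal node, let $\bar w(v,t,b)$ be the average of $\min(w(c,t),b)$ over the children $c$. Define $w(v,t)$ to be the least real $b\ge1$ such that

$$34\lambda\,\bar w(v,t,b)\le m(v,t)\,b. \tag{1}$$

Since $\bar w(v,t,b)/b$ is nonincreasing in $b$, inequality (1) holds for all $b\ge w(v,t)$. Moreover,

$$w(v,t)\le\frac{34\lambda}{m(v,t)}\cdot\frac1{n-j}\sum_c w(c,t). \tag{2}$$

In particular, all weights are at most $(68\lambda n)^d\le n^{3d}/2$.

### 3.2. Probabilistic Analysis

We say that a call of Test *fails* if it returns the wrong side, or if it returns *unknown* although $b\ge w(v,t)$.

**Lemma 3.1:** A call Test$(v,t,b)$ takes $O(\lambda^{2d}b^2)$ time and fails with probability at most $n^{-3d^2}$.

**Proof:** There are at most $\lambda$ orders $l$, and each accumulates a charge of at most $(\lambda+1)b^2$. The squared budgets used in one trial sum to at most $4/3$ of its charge. Hence the squared budgets of all calls on children sum to at most $3\lambda^2b^2$. The time bound follows by induction on height.

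Let $\beta_r$ be the largest failure probability at height $r$, so that $\beta_0=0$. Let $v$ have height $r\ge1$. Consider a *repaired* run, in which every failing call on a child returns the correct side instead. It differs from the actual run with probability at most $3\lambda^2b^2\beta_{r-1}$. We analyze the repaired run. The trials of each order may be regarded as an initial segment of an infinite i.i.d. sequence. Write $\bar w=\bar w(v,t,b)$.

Let $p_l$ be the probability that a trial of order $l$ increments $X$. Then $\sum_lp_l$ is the probability that a trial of the highest order ends with *low*. Such a trial classifies every child of weight at most $b$, and the other children form a fraction of at most $\bar w/b$. Therefore

$$p-\bar w/b\ \le\ \sum_lp_l\ \le\ p. \tag{3}$$

The last exponent $h$ of a trial on a child $c$ satisfies $2^h\le2\min(w(c,t),b)$, so $\mathrm E[2^h]\le2\bar w$. Consequently $p_l\le2\bar w/2^l$, and the expected charge of a trial of order $l$ is at most $2^{l+1}\bar w$.

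Put $s_l=\lambda b^2/(2^{l+4}\bar w)$. The first $\lfloor s_l\rfloor$ trials have total expected charge at most $\lambda b^2/8$, and each is charged at most $b^2$. By Chernoff's bound, their total reaches $\lambda b^2$ with probability at most $(e/8)^\lambda\le2^{-\lambda}$. Otherwise the loop ends with $s\ge s_l$.

For each fixed $s$, the Chernoff–Bernstein bounds show that the number $X$ of successes among the first $s$ trials satisfies

$$\left|\sqrt X-\sqrt{sp_l}\right|\le\sqrt{2\lambda},$$

except with probability $2e^{-\lambda}$. Every charge is at least 1, so we may take a union bound over all $s\le\lambda b^2$. On the resulting event, the final value $f=f(X,s)$ satisfies $0\le\sqrt{p_l}-\sqrt f\le2\sqrt{2\lambda/s}$. Hence

$$0\ \le\ p_l-f\ \le\ 4\sqrt{2\lambda p_l/s_l}\ \le\ 32\,\bar w/b.$$

Summing over $l$ and using (3), we obtain

$$p-33\lambda\bar w/b\ \le\ \mathit{Low}\ \le\ p.$$

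The same holds for *High*, with $1-p$ in place of $p$. The upper bounds exclude a wrong answer. By (1), the lower bounds exclude *unknown* when $b\ge w(v,t)$.

Collecting the exceptional events gives $\beta_r\le5\lambda^2n^{6d}(\beta_{r-1}+2^{-\lambda})$. Thus $\beta_r\le n^{7d^2}2^{-\lambda}\le n^{-3d^2}$ for all $r\le d$. ■

The function Compare$(v,t)$ calls Test with budgets $1,2,4,\ldots$ until it obtains *low* or *high*. (It aborts the computation if the budget would exceed $n^{3d}$.) Unless one of these calls fails, it returns the correct side in time

$$O\big(\lambda^{2d}\,w(v,t)^2\big). \tag{4}$$

Each of our algorithms makes at most $n^{2d+1}$ outermost calls of Test. Hence, on every input, none of these calls fails with probability at least $1-1/n$.

**Lemma 3.2:** Let the leaf values and $t$ be fixed, and let the ranks be independent and satisfy (S3). Then every node has $\mathrm E[w(v,t)]\le W$, where $W=O(\phi^d\log^{2d}n)$.

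**Proof:** Let $v$ be internal, of depth $j$. Condition on $k_{j+1},\ldots,k_{d-1}$. This fixes the weights of the children and the number $N$ of low children. Averaging over $k_j$ gives

$$\mathrm E\left[\frac1{m(v,t)}\right]\le\frac\phi n\sum_{k=1}^{n-j}\frac n{|N-k+1/2|}=O(\phi\log n).$$

By (2), each level multiplies the bound on the expected weight by $O(\phi\log^2n)$. ■

By (4), a binary search among several test values takes time $O(\lambda^{2d}(\sum_tw(\varnothing,t))^2)$. Applying Markov's inequality to the sum, we have the following.

**Theorem 3.3:** Let the leaf values and $G\le n^d$ sorted test values be fixed, and let the ranks be independent and satisfy (S3). For $0<\delta<1$, with probability at least $1-\delta-1/n$, binary search using Compare locates $T(\varnothing)$ among the test values in time $O(\lambda^{2d}W^2G^2/\delta^2)$.

## 4. An Exact Algorithm

### 4.1. Interval Contraction and Enumeration

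We may assume that $\phi\le n$, since otherwise brute force meets the bound that we shall prove. The test values are the $G=2\phi n+1$ multiples of $1/n$ in $[-\phi,\phi]$. They divide $(-\phi,\phi]$ into intervals $(t_{lo},t_{hi}]$ of length $1/n$, which we call *cells*. We say that a node *lies in* a cell if its value does.

```
function Repeated_Quantile;
begin
    if (Compare(root, -φ) = low or Compare(root, φ) = high) then
        Evaluate the tree by brute force and return its value;
    Find the cell (t_lo, t_hi] of the root by binary search, using Compare;
    return(Enumerate(root))
end;

function Enumerate(v);
(* v has depth j and lies in (t_lo, t_hi] *)
begin
    if v is a leaf then return(T(v));
    Left := 0;  Inside := empty list;
    for each child c of v do
        if Compare(c, t_lo) = low then
            Left := Left + 1
        else if Compare(c, t_hi) = low then
            Add Enumerate(c) to Inside;
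    return(the (k_j - Left)-th smallest element of Inside)
end;
```

If no outermost call of Test fails, the output is exactly $\hat\theta$. Each selection takes $O(n)$ time [2]. The recursion has constant depth, so $O(n)$ space suffices.

### 4.2. Separation of Siblings

For the rest of this section the input is $\phi$-smooth. Dividing an observation by $\|x_i\|$ changes no elemental fit. We may therefore assume that $\|x_i\|=1$ and that $y_i$ has density at most $\phi$.

The value of a node is a complicated function of each of its responses, and in general it is not monotone. Nevertheless, it is unlikely to be nearly constant. The argument below is the transversality calculation used by Kaufman (1968) for projections of measures.

**Lemma 4.1:** Let $i$ occur in the node $c$. Let $\tilde T(c)$ be the value of $c$ after $y_i$ is replaced by an independent copy $\tilde y_i$. Then for $\varepsilon\ge1/n$,

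$$\Pr\big(|T(c)-\tilde T(c)|\le\varepsilon\big)\le4\phi^2\varepsilon(1+\ln n).$$

**Proof:** Write $q=q'+\tau x_i$ with $q'\perp x_i$. By (S2), $\tau$ is independent of $q'$ and has density at most $\phi$. Every elemental fit below $c$ passes through observation $i$, so it satisfies

$$q\cdot\theta=q'\cdot\theta+\tau y_i.$$

Adding a constant to all leaves below $c$ adds the same constant to $T(c)$. Hence

$$T(c)-\tilde T(c)=D+\tau(y_i-\tilde y_i),$$

where $D$ does not depend on $\tau$. Averaging over $\tau$ bounds the probability by $\mathrm E[\min(1,\,2\phi\varepsilon/|y_i-\tilde y_i|)]$. The difference $y_i-\tilde y_i$ has density at most $\phi$, so this expectation is at most

$$\int_0^1\min\left(1,\frac{4\phi^2\varepsilon}s\right)ds\ \le\ \frac1n+4\phi^2\varepsilon\ln n.\qquad■$$

Let $\mathcal F_j$ denote the $\sigma$-field generated by the responses, $q$, and the ranks $k_j,\ldots,k_{d-1}$. It determines the values and weights of all nodes of depth at least $j$. For an internal node $v$ of depth $j$, the number of choices of $k_j$ that put $v$ in a given cell $J$ equals the number of its children in $J$. By (S3),

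$$\Pr(v\text{ lies in }J\mid\mathcal F_{j+1})\le\frac\phi n\cdot\#\{\text{children of }v\text{ in }J\}. \tag{5}$$

Call $v$ *$\kappa$-crowded* if it lies in a cell that contains more than $\kappa$ of its children.

**Lemma 4.2:** There is a constant $C\ge1$ such that, for $\kappa\ge4$, each internal node is $\kappa$-crowded with probability at most $C\phi^{d+1}\log n/\sqrt\kappa$.

**Proof:** Fix the node $v$. We may assume that $\kappa<n$. Put $\gamma=\sqrt\kappa/n$, so that $1/n\le\gamma\le1$. Call a child *tight* if its width is at most $\gamma$, and *loose* otherwise. By Lemma 2.2(b) and Markov's inequality, the expected number of loose children is at most $8d\phi^d/\gamma$. If a tight child $c$ lies in a cell, the truncation in the definition of its width has no effect, and so $T^+(c)-T^-(c)\le\gamma$.

We first bound the probability that two given children $c=(v,i)$ and $c'=(v,i')$ are both tight and lie in the same cell. Their values are dependent, since each subtree involves the other's observation. To remove this dependence, take fresh independent copies of $y_i$ and $y_{i'}$. Let $S$ be the value of $c$ with $y_{i'}$ replaced by its copy. Let $S'$ be the value of $c'$ with $y_i$ replaced by its copy. By Lemma 2.2(a), the event in question implies

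$$|S-S'|\le2\gamma+1/n\le3\gamma.$$

Condition on everything except $y_i$ and $y_{i'}$. Now $S$ is a function of $y_i$ alone and $S'$ is a function of $y_{i'}$ alone, so they are independent. Partition the line into consecutive half-open intervals of length $3\gamma$. Let $\mu_a$ and $\mu'_a$ be the conditional probabilities that $S$ and $S'$ lie in the $a$-th interval. The conditional probability that $|S-S'|\le3\gamma$ is at most

$$\sum_a\mu_a(\mu'_{a-1}+\mu'_a+\mu'_{a+1})\ \le\ \frac32\sum_a\mu_a^2+\frac32\sum_a{\mu'_a}^2.$$

The sum $\sum_a\mu_a^2$ is at most the conditional probability that $S$ changes by at most $3\gamma$ when $y_i$ is resampled. The input defining $S$ has the same distribution as the original input. By Lemma 4.1, this sum has expectation $O(\phi^2\gamma\log n)$, and the same is true for $S'$. Hence the expected number of ordered pairs of tight children sharing a cell is $O(n^2\phi^2\gamma\log n)$.

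Now consider a cell containing $s>\kappa$ children. Either at least $s/2$ of them are loose, or the cell contains at least $(s/2)(s/2-1)\ge s\kappa/8$ ordered pairs of tight children. The total number of children in such cells is therefore at most twice the number of loose children, plus $8/\kappa$ times the number of tight pairs sharing a cell. Its expectation is

$$O\left(\frac{\phi^d}\gamma+\frac{n^2\phi^2\gamma\log n}\kappa\right)=O\left(\frac{n\phi^d\log n}{\sqrt\kappa}\right).$$

Summing (5) over these cells completes the proof. ■

### 4.3. Probabilistic Analysis

Call a node *live* if it and all of its ancestors lie in one cell. These are the nodes on which Enumerate is called. Lemmas 3.2 and 4.2 concern a fixed node, whereas the live nodes are selected by the input. The next lemma shows that this selection has a limited effect.

Fix $0<\delta<1$, and define

$$\Lambda=\frac{3dC\phi^{d+1}\log n}\delta,\qquad\Pi_0=1,\qquad\kappa_j=(\Lambda\Pi_j)^2,\qquad\Pi_{j+1}=\phi\kappa_j\Pi_j.$$

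Since $\Pi_{j+1}\le(\Lambda\Pi_j)^3$, we have $\Pi_d\le\Lambda^{3^{d+1}}$. An internal node of depth $j$ is *crowded* if it is $\kappa_j$-crowded. Let $A(v)$ be the event that $v$ is live and none of its proper ancestors is crowded.

**Lemma 4.3:** For each node $v$ of depth $j$, let $Z_v\ge0$ be $\mathcal F_j$-measurable. Then

$$\mathrm E\Big[\sum_v\mathbf 1_{A(v)}Z_v\Big]\le\Pi_j\max_v\mathrm E[Z_v].$$

**Proof:** There are at most $n^j$ such nodes, so it suffices to show that $\Pr(A(v)\mid\mathcal F_j)\le\Pi_j/n^j$. This is trivial for the root.

Suppose that it holds for a node $v$ of depth $j$, and let $c$ be a child of $v$. Let $B$ be the event that $v$ and $c$ lie in the same cell and that this cell contains at most $\kappa_j$ children of $v$. Then $A(c)=A(v)\cap B$. The event $B$ is $\mathcal F_j$-measurable, and by (5) we have $\Pr(B\mid\mathcal F_{j+1})\le\phi\kappa_j/n$. Therefore

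$$\Pr(A(c)\mid\mathcal F_{j+1})=\mathrm E\big[\mathbf 1_B\Pr(A(v)\mid\mathcal F_j)\,\big|\,\mathcal F_{j+1}\big]\le\frac{\Pi_j}{n^j}\cdot\frac{\phi\kappa_j}n=\frac{\Pi_{j+1}}{n^{j+1}}.\qquad■$$

We can now prove the main result.

**Theorem 4.4:** For every fixed $d\ge2$ there is a constant $c_d$ with the following property. On every input, Repeated_Quantile returns $\hat\theta$ exactly with probability at least $1-1/n$, using $O(n)$ space. If the input is $\phi$-smooth and $0<\delta<1$, then the probability that $|\hat\theta|<\phi$ and the running time exceeds

$$n^2\,(\phi\log n/\delta)^{c_d}$$

is at most $\delta+1/n$.

**Proof:** Correctness and space were discussed in Subsection 4.1. For the running time we discard the event that an outermost call of Test fails, and three further events of probability at most $\delta/3$ each.

First, suppose that some live node is crowded. One of least depth then satisfies $A(v)$. Apply Lemma 4.3 with $Z_v$ the indicator that $v$ is crowded. By Lemma 4.2, the probability of this event is at most

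$$\sum_{j<d}\Pi_j\,\frac{C\phi^{d+1}\log n}{\sqrt{\kappa_j}}=\frac\delta3.$$

Second, let $v$ be an internal node of depth $j$. If $v$ lies in a cell $(t_{lo},t_{hi}]$ and is not crowded, put

$$Z_v=\sum_c\big(w(c,t_{lo})+w(c,t_{hi})\big),$$

where $c$ ranges over its children. Otherwise put $Z_v=0$. Each test value is an endpoint of at most two cells. By (5) and Lemma 3.2,

$$\mathrm E[Z_v]\le\frac{\phi\kappa_j}n\cdot2\sum_t\sum_c\mathrm E[w(c,t)]\le2\phi\kappa_jGW.$$

Let $Z=\sum_v\mathbf 1_{A(v)}Z_v$, summed over all internal nodes. Lemma 4.3 gives $\mathrm E[Z]\le2d\,\Pi_dGW$. Hence $Z\le6d\,\Pi_dGW/\delta$, except with probability $\delta/3$.

Third, let $V=\sum_tw(\varnothing,t)$, summed over all test values. By Lemma 3.2, $V\le3GW/\delta$, except with probability $\delta/3$.

Suppose that none of the discarded events occurs and that $|\hat\theta|<\phi$. By (4), finding the root's cell takes $O(\lambda^{2d}V^2)$ time. No live node is crowded, so the weights of all comparisons made by Enumerate sum to $Z$. These comparisons take $O(\lambda^{2d}Z^2)$ time. Since every weight is at least 1, this also covers the selections. The total is

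$$O\big(\lambda^{2d}(\Pi_dGW/\delta)^2\big),$$

which has the stated form, with $c_d=O(d\,3^d)$. ■

**Corollary 4.5:** Let the observations be i.i.d. from a fixed distribution. Suppose that $d$ carriers are almost surely linearly independent, that $\|x\|$ has a finite exponential moment, and that the conditional density of $y$ given $x$ is uniformly bounded. Independently of the data and of each other, choose each rank uniformly within $n/\log n$ of $n/2$, and add normal noise of standard deviation $1/\log n$ to each coordinate of a fixed vector to obtain $q$. Then with probability $1-o(1)$ the RQ is computed exactly in $n^2\log^{O(1)}n$ time. Its breakdown point is at least $1/2-O(1/\log n)$.

**Proof:** With probability $1-o(1)$ we have $\max_i\|x_i\|=O(\log n)$. Conditional on such carriers, the input is $\phi$-smooth for $\phi=\lceil\log^2n\rceil$. Lemma 2.1(b) gives $|\hat\theta|<\phi$ with probability $1-o(1)$. Apply Theorem 4.4 with $\delta=1/\log n$. The last assertion is Lemma 2.1(a). ■

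## 5. Exact Medians for Normal Data

In this section $d\ge3$, the vector $q\ne0$ is fixed, and the ranks are fixed with $|k_j-n/2|\le\sqrt n$. This includes the RM. The vectors $(x_i,y_i)$ are drawn independently from a fixed nondegenerate normal distribution on $\mathbb R^{d+1}$ with mean zero. The algorithm does not know this distribution. Constants may now depend on it and on $q$.

### 5.1. Modifications of the Algorithm

We make two changes to Repeated_Quantile. First, the test values are the multiples of $\eta=n^{-5d}$ in $[-n,n]$, and this range replaces $[-\phi,\phi]$. Second, Compare$(v,t)$ stops doubling after the first budget that is at least $\sqrt n$. If it still has no answer and $v$ has height at least 3, it calls Compare on every child of $v$ and counts the low ones. If $v$ has height at most 2, it classifies $v$ directly.

Direct classification takes $O(n)$ time at height 1. At height 2, the observations in $v$ confine $\theta$ to a plane. Choose affine coordinates $(\theta_1,\theta_2)$ on this plane with $\theta_1=q\cdot\theta$. After scaling, each remaining observation becomes an equation $y'=\theta_1x'+\theta_2$. The leaves below $v$ are thus the slopes determined by a planar point set. The inversion counting procedure of [9] finds, for all points together and in $O(n\log n)$ time, the number of slopes through each point that are at most $t$. These counts classify $v$. In the degenerate cases where this change of coordinates is impossible, which have probability zero, we use brute force.

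The modified algorithm is still correct on every input with probability at least $1-1/n$.

### 5.2. Probabilistic Analysis

Let $M$ be a linear map that makes the vectors $z_i=M(x_i,y_i)$ standard normal. For a test value $t$, put $a=M(0,\ldots,0,1)$ and $a'=M(q,t)$. For a node $v$, project $a$ and $a'$ onto the orthogonal complement of $\{z_i:i\in v\}$. Let $\rho(v)$ be the cosine of the angle between the two projections, which are almost surely nonzero.

At a leaf, the linear form $y-\theta(v)\cdot x$ vanishes on the observations of $v$. It takes the values $1$ and $t-T(v)$ at $(0,\ldots,0,1)$ and $(q,t)$. Hence, almost surely, $\rho(v)=1$ if the leaf is low and $\rho(v)=-1$ if it is high.

**Lemma 5.1:** There is a $K=O(\log^2n)$ such that, with probability $1-o(1)$, the following hold for all internal nodes $v$ and all test values.

(a) The fraction of children $c$ for which $\rho(c)$ has the sign of $\rho(v)$ is at least $\frac12+\frac{|\rho(v)|}\pi-\frac{\log n}{\sqrt n}$.

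(b) For every $\varepsilon\ge1/\sqrt n$, the fraction of children with $|\rho(c)|\le\varepsilon$ is at most $K\varepsilon$.

**Proof:** Let $v$ have height $r$, and condition on its observations. The numbers $\rho(c)$ are then i.i.d. Replacing $a'$ by $-a'$ if necessary, assume that $\rho=\rho(v)\ge0$.

Let $u$ and $u'$ be the normalized projections of $a$ and $a'$ at $v$. Let $\xi$ be the projection of the child's new observation, which is standard normal in dimension $r+1$. After $u$ and $u'$ are projected orthogonally to $\xi$, their inner product is

$$g=\rho-(u\cdot\xi)(u'\cdot\xi)/\|\xi\|^2.$$

Thus $\rho(c)$ has the sign of $g$, and $|\rho(c)|\ge|g|$. In an orthonormal basis whose first two vectors point along $u+u'$ and $u-u'$,

$$g\,\|\xi\|^2=-\frac{1-\rho}2\,\xi_1^2+\frac{1+\rho}2\,\xi_2^2+\rho\,(\xi_3^2+\cdots+\xi_{r+1}^2).$$

The last term is nonnegative. The direction of $(\xi_1,\xi_2)$ is uniform, so the sum of the first two terms is positive with probability $\frac12+\frac{\arcsin\rho}\pi\ge\frac12+\frac\rho\pi$.

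If $r=1$, then $|\rho(c)|=1$ and (b) is trivial. If $r\ge2$, two of the coefficients above have absolute value in $[1/3,1]$. The corresponding form in two normal variables has a bounded density when the coefficients agree in sign, and a density with one logarithmic singularity otherwise. It therefore falls in any interval of length $s\ge1/n$ with probability $O(s\log n)$. Also $\|\xi\|^2=O(\log n)$, except with probability $1/n$. Conditioning on the other coordinates gives $\Pr(|g|\le\varepsilon)=O(\varepsilon\log^2n)$ for $\varepsilon\ge1/\sqrt n$.

The empirical distribution function of $s$ i.i.d. variables deviates from the true one by more than $\zeta$ with probability at most $2e^{-2s\zeta^2}$ (Massart 1990). Take $\zeta=\log n/\sqrt n$, and apply a union bound over the polynomially many nodes and test values. ■

**Lemma 5.2:** Let $L=136\lambda(1+K\ln n)$. On the event of Lemma 5.1, every internal node $v$ and test value $t$ satisfy $\bar w(v,t,\sqrt n)\le L^d$.

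**Proof:** Call a node $v$ of height $r$ *clear* if $|\rho(v)|\ge L^r/\sqrt n$. We claim that a clear node is low if and only if $\rho(v)>0$, and that its weight is at most $L^r/|\rho(v)|$. This holds for leaves.

Assume the claim at height $r-1$, and let $v$ be any node of height $r$. Every child, clear or not, satisfies

$$\min(w(c,t),\sqrt n)\le L^{r-1}\min(1/|\rho(c)|,\sqrt n).$$

By Lemma 5.1(b),

$$\bar w(v,t,\sqrt n)\le L^{r-1}\Big(1+\int_1^{\sqrt n}\frac Ks\,ds\Big)\le\frac{L^r}{136\lambda}. \tag{6}$$

Now suppose that $v$ is clear. The fraction of its children that are not clear is at most $KL^{r-1}/\sqrt n$. By Lemma 5.1(a), the fraction of children on the side predicted by the sign of $\rho(v)$ is at least

$$\frac12+\frac{|\rho(v)|}\pi-\frac{\log n+KL^{r-1}}{\sqrt n}.$$

We have $|\alpha-1/2|\le2/\sqrt n$ and $|\rho(v)|\ge L^r/\sqrt n$. So for large $n$ the node $v$ is on the predicted side, with margin at least $|\rho(v)|/4$. By (6), the number $b=L^r/|\rho(v)|\le\sqrt n$ satisfies (1). This proves the claim at height $r$, and (6) gives the lemma. ■

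**Theorem 5.3:** Let $d\ge3$, let $q\ne0$ be fixed, and let the observations be i.i.d. from a fixed nondegenerate centered normal distribution on $\mathbb R^{d+1}$. With probability $1-o(1)$, the modified algorithm computes the RM exactly in $n^{d/2}\log^{O(1)}n$ time and $O(n)$ space. The same holds for any fixed ranks within $\sqrt n$ of $n/2$.

**Proof:** We write $\tilde O$ to suppress powers of $\log n$. Assume that the event of Lemma 5.1 holds and that no outermost call of Test fails.

Consider comparing all children of a node with a test value. The calls of Test on a child $c$ take time

$$\tilde O\big(\min(w(c,t),\sqrt n)^2\big)\le\tilde O\big(\sqrt n\,\min(w(c,t),\sqrt n)\big).$$

By Lemma 5.2 these times sum to $\tilde O(n^{3/2})$. A child that receives no answer has weight greater than $\sqrt n$, and by the same lemma there are $\tilde O(\sqrt n)$ such children.

Let $t_r$ bound the time to compare all children of a node of height $r$. For $r\le3$ the unanswered children are classified directly, so $t_r=\tilde O(n^{3/2})$. For $r>3$ we have $t_r\le\tilde O(n^{3/2})+\tilde O(\sqrt n)\,t_{r-1}$. Hence $t_r=\tilde O(n^{d/2})$ for all $r\le d$.

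By Lemma 2.1(b), $|\hat\theta|<n$ with probability $1-o(1)$. The binary search has $O(\log n)$ steps, so it takes $\tilde O(n^{d/2})$ time. It remains to show that there are only $O(1)$ live nodes.

Take two different $d$-element sets of indices, and an index $i$ that belongs only to the first. The leaf value of the first set is affine in $y_i$, with coefficient $\omega=(q\cdot\nu)/(x_i\cdot\nu)$, where $\nu$ is a unit normal to its other $d-1$ carriers. The vector $\nu$ is independent of $x_i$ and has a bounded density on the sphere. Thus $\Pr(|\omega|\le\sqrt\eta)=O(\sqrt\eta)$. Given all the other variables, $y_i$ has a bounded density. The two leaf values are therefore within $\eta$ of each other with probability $O(\sqrt\eta)$.

Since $n^{2d}\sqrt\eta=o(1)$, with probability $1-o(1)$ only one set of $d$ indices has its value in the final cell. The value of any node is that of a leaf below it. Every live node therefore consists of indices from this one set, and there are $O(1)$ such nodes. ■

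Multiplying an observation by a nonzero scalar changes no elemental fit. Theorem 5.3 therefore also holds for nondegenerate centered elliptical distributions with no mass at the origin.

## 6. Discussion

We have shown that on smooth inputs with a moderately bounded estimate, the exponent of $n$ in the cost of computing a repeated quantile exactly need not grow with the dimension. Each perturbation has a specific role in the proof.

- The random ranks bound the expected weights and widths (Lemmas 3.2 and 2.2). They also prevent the input from steering the enumeration toward exceptional nodes (Lemma 4.3).
- The noisy responses and the random functional separate the values of siblings (Lemma 4.2). This is the only step of Section 4 that uses geometry, and it uses only the fact that an elemental fit passes through its observations.

The results are asymptotic. The exponent $c_d$ grows exponentially with $d$, and the algorithms have not been implemented. For $d=3$, Theorem 4.4 does not improve the known bound, although Theorem 5.3 does for normal data.

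The main question left open is whether the ranks can be fixed at the medians. For that case we obtain only the exponent $d/2$, and only for the uncontaminated distributions of Section 5. An exponent independent of $d$ would seem to require an analogue of Lemma 4.2 at one prescribed rank, and averaging over ranks does not provide this.

## References

[1] R. Beier and B. Vöcking (2006), Typical Properties of Winners and Losers in Discrete Optimization, *SIAM Journal on Computing*, **35**, pp. 855–881.

[2] M. Blum, R.W. Floyd, V. Pratt, R.L. Rivest, and R.E. Tarjan (1973), Time Bounds for Selection, *Journal of Computer and System Sciences*, **7**, pp. 448–461.

[3] M. Broadie, Y. Du, and C.C. Moallemi (2011), Efficient Risk Estimation via Nested Sequential Simulation, *Management Science*, **57**, pp. 1172–1194.

[4] D.L. Donoho and P.J. Huber (1983), The Notion of Breakdown Point, in *A Festschrift for Erich L. Lehmann*, Wadsworth, Belmont, California, pp. 157–184.

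[5] M.B. Giles and A.-L. Haji-Ali (2019), Multilevel Nested Simulation for Efficient Risk Estimation, *SIAM/ASA Journal on Uncertainty Quantification*, **7**, pp. 497–525.

[6] R. Kaufman (1968), On Hausdorff Dimension of Projections, *Mathematika*, **15**, pp. 153–155.

[7] P. Massart (1990), The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality, *Annals of Probability*, **18**, pp. 1269–1283.

[8] J. Matoušek, D.M. Mount, and N.S. Netanyahu (1998), Efficient Randomized Algorithms for the Repeated Median Line Estimator, *Algorithmica*, **20**, pp. 136–150.

[9] D.M. Mount and N.S. Netanyahu (1991), Computationally Efficient Algorithms for a Highly Robust Line Estimator, CAR-TR-600, CS-TR-2816, University of Maryland.

[10] D.M. Mount and N.S. Netanyahu (1994), Computationally Efficient Algorithms for High-Dimensional Robust Estimators, *CVGIP: Graphical Models and Image Processing*, **56**, pp. 289–303.

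[11] A.F. Siegel (1982), Robust Regression Using Repeated Medians, *Biometrika*, **69**, pp. 242–244.

[12] D.A. Spielman and S.-H. Teng (2004), Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time, *Journal of the ACM*, **51**, pp. 385–463.

[13] A. Stein and M. Werman (1992), Finding the Repeated Median Regression Line, in *Proceedings of the Third Annual ACM-SIAM Symposium on Discrete Algorithms*, pp. 409–413.

[14] Y. Syed and G. Wang (2023), Optimal Randomized Multilevel Monte Carlo for Repeatedly Nested Expectations, in *Proceedings of the 40th International Conference on Machine Learning*, PMLR **202**.
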